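\documentclass[11pt,a4paper]{report}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\taunet}{\hat\tau_{net}}
\newcommand{\taug}{\hat\tau_{g}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\Rall}{R_{\mathrm{all}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Randomized Controlled Trials on Random Networks:\\
A Variance Bound with the Optimal Approximation Factor}
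\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schwarz (2021) modeled spillover in a randomized controlled trial by a random influence matrix with known mean. He proposed an unbiased estimator $\taunet$ of the average treatment effect and a quadratic bound on its variance, and asked whether minimizing that bound over designs is hard.

We first choose the design and the estimator together. For every network, we obtain in polynomial time an unbiased pair whose variance bound is within a factor $\pi^2/4$ of the best worst-case variance of any design with any linear unbiased estimator. No invertibility is needed. If only second moments are bounded, the factor is $\pi/2$ against all unbiased estimators, linear or not. A variant has the same factors for the mean squared error when bias is allowed.

Second, we prove that no efficiently computable bound improves either constant unless $\mathrm P=\mathrm{NP}$. For $\taunet$ itself, the best design is NP-hard to approximate even within $n^{1-\epsilon}$, which answers Schwarz's question. On explicit networks, $\taunet$ has worst-case variance $\Omega(1)$ under every design, while ours is $O(1/n)$.
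\end{abstract}

\tableofcontents

\chapter{Introduction}

\section*{Origin and Relevance}
In a field trial, the outcome measured for one participant often contains parts of the outcomes of others. The experimenter may know how likely two participants are to interact without seeing whether they did. Schwarz \cite{Sch21} describes this by a random matrix $C$ with known mean $A$: the base outcomes $y$ are observed as $(I+C)y$. His estimator $\taunet$ multiplies the observations by $(I+A)^{-1}$ and then compares the two treatment groups. His main theorem states a bound on its variance by a quadratic form in the assignment vector $z\in\{\pm1\}^n$.

\section*{Challenge}
That bound does not say which design to use, or how far the result is from the best possible trial. For the first question, \cite{Sch21} offers a linear program with $2^n$ variables. The difficulty comes from the inverse. A good assignment has to avoid every direction in which $I+A$ is nearly singular. Such a sign vector may not exist, and finding one is a discrepancy problem.

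\section*{Key idea}
We draw the weights of the estimator first, from a Gaussian distribution. Through the network, these weights give each unit an effective weight, and the unit is treated when its effective weight is positive. The effective weights do not have to equal $\pm1$, so no discrepancy problem arises. The error is controlled by the covariance matrix of the Gaussian, which a semidefinite program can optimize.

\section*{Overview}
Chapter~\ref{ch:def} defines the model and reviews the earlier bound. Chapter~\ref{ch:design} proves our variance bound (Theorem~\ref{thm:main}). On every network it is within $\pi^2/4$ of optimal among all designs and all linear estimators. In a larger model with only moment assumptions, it is within $\pi/2$ of optimal among all designs and all estimators.

Chapter~\ref{ch:hard} shows that $\pi^2/4$ and $\pi/2$ are the exact thresholds for polynomial-time approximation of these two minimax risks (Theorem~\ref{thm:hard}). It also settles the hardness question of \cite{Sch21} (Theorem~\ref{thm:net}). The restriction to linear estimators in the first comparison cannot be dropped (Proposition~\ref{prop:nonlinear}).

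\chapter{Trials on Random Networks: Definition and Review}\label{ch:def}

This chapter fixes the two models that we use (Section~\ref{sec:formal}) and recalls the theorem that we improve (Section~\ref{sec:review}). We write $J=\one\one^\top$, $\odot$ for the entrywise product, and $\ip XW=\tr(X^\top W)$. Vector norms are Euclidean unless marked.

\section{Formal Definition}\label{sec:formal}
There are $n$ units with potential outcomes $a,b\in\R^n$. Put $\mu=(a+b)/2$ and $\delta=(a-b)/2$. For an assignment $z\in\{\pm1\}^n$, the base outcomes and the average treatment effect are
\[
 y=\mu+z\odot\delta,\qquad \tau=\frac2n\ip\one\delta .
\]

\begin{definition}[Bounded model, \cite{Sch21}]
A \emph{network} is a random $n\times n$ matrix $C$ with zero diagonal and independent nonnegative entries of finite variance. The experimenter observes $Y=(I+C)y$, where $a,b\in[-1,1]^n$ are fixed and unknown. We put
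\[
 A=\E C,\qquad T=I+A,\qquad D=\diag\Big(\sum_j\Var C_{ij}\Big)_{i\in[n]} .
\]
\end{definition}

The range in \cite{Sch21} is $[-\sqrt f,\sqrt f]$. This multiplies every squared error below by $f$, so we take $f=1$. Our procedure uses only $T$ and $D$, and its guarantee needs less than the bounded model assumes.

\begin{definition}[Moment model]
The vectors $a,b$ may be random, with $\E a_j^2\le1$ and $\E b_j^2\le1$ for all $j$. The experimenter observes $Y=Ty+\xi(z)$, where for each fixed $z$
\[
 \E[\xi(z)\mid a,b]=0,\qquad \E[\xi(z)\xi(z)^\top]\preceq D .
\]
\end{definition}

The bounded model is a special case. There $\xi(z)=(C-A)y$ has independent centered coordinates with variances $\sum_j y_j^2\Var C_{ij}$. Its covariance is at most $D$, and equals $D$ if $a,b\in\{\pm1\}^n$.

A \emph{strategy} draws a seed $\omega$, independent of the outcomes and the noise. It assigns $z=z(\omega)$ and reports $\hat\tau(\omega,Y)$. The law of $z$ is its \emph{design}. A strategy is \emph{unbiased} in a model if $\E[\hat\tau\mid a,b]=\tau$ throughout that model. It is \emph{linear} if
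\[
 \hat\tau=\frac2n\big(\ip wY+w_0\big)
\]
for square-integrable $w(\omega)\in\R^n$ and $w_0(\omega)\in\R$. In particular, the weights may depend on the assignment in any way. To save factors, we call
\[
 \frac{n^2}4\,\E(\hat\tau-\tau)^2
\]
the \emph{risk}. The following table lists our benchmarks.

\begin{center}
\begin{tabular}{l|l}
Symbol & Infimum of the worst-case risk over\\ \hline\hline
$\Rlin$ & linear strategies, in the bounded model\\ \hline
$\Rall$ & all strategies, in the moment model\\ \hline
$\Rlin^0,\ \Rall^0$ & the unbiased strategies in these two classes
\end{tabular}
\end{center}

For a linear strategy, put $u=T^\top w$ and $e=z\odot u-\one$. Its error is
\begin{equation}\label{eq:error}
 \frac n2(\hat\tau-\tau)=\ip u\mu+\ip e\delta+\ip w\xi+w_0 .
\end{equation}

\section{The Variance Bound for $\taunet$}\label{sec:review}
Suppose that $T$ is invertible and $\E z=0$. The estimator $\taunet=\frac2n\ip z{T^{-1}Y}$ is linear and unbiased, with $u=z$ and $e=0$. Theorem~18 of \cite{Sch21}, with the matrix given in its proof, states that
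\begin{equation}\label{eq:source}
 \Var\taunet\le\E[z^\top Mz],\qquad M=\frac4{n^2}\big(J+T^{-1}DT^{-\top}\big).
\end{equation}
This needs a correction for dependent assignments. Let $\Sigma=\E zz^\top$. By \eqref{eq:error}, the worst-case risk of $\taunet$ in the bounded model is exactly
\begin{equation}\label{eq:netrisk}
 \max_{\mu\in\{\pm1\}^n}\mu^\top\Sigma\mu+\ip\Sigma{T^{-1}DT^{-\top}},
\end{equation}
whereas the right side of \eqref{eq:source} is the mean squared error at $a=b=\one$. For example, if $C=0$, $z=\pm(1,-1)$ and $a=b=(1,-1)$, then the variance is $4$ but $z^\top Mz=0$. For the i.i.d.\ design, \eqref{eq:source} is correct and gives the risk bound
\begin{equation}\label{eq:iid}
 n+\tr\big(T^{-1}DT^{-\top}\big).
\end{equation}
Our benchmark $\Rlin^0$ is at most the minimum of \eqref{eq:netrisk} over all designs.

\chapter{Choosing Design and Estimator Together}\label{ch:design}

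\section{Literature and Overview}
Taking signs of a Gaussian vector is the rounding method of Goemans and Williamson \cite{GW95}. The constant $\pi/2$ for positive semidefinite forms is due to Rietz \cite{Rie74} and Nesterov \cite{Nes98}. Rietz's argument also rests on the correlation between a Gaussian and its sign.

The closest approximation result in experimental design that we know is by Bhat, Farias, Moallemi and Sinha \cite{BFMS20}. They obtain a fraction $2/\pi$ of the optimal precision in a linear covariate model with a common treatment effect and no interference. Kallus \cite{Kal18} uses semidefinite relaxations as heuristics for minimax designs. Under interference, Thiyageswaran et al.\ \cite{TKB26} apply semidefinite programming and Gaussian rounding with the Horvitz--Thompson estimator held fixed. Borusyak, Hull and Munro \cite{BHM26} also relax a design problem over assignment covariances.

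Joint minimax problems over designs and estimators are studied by Kandiros, Harshaw and S\"avje \cite{KHS26} for arbitrary neighborhood interference, and by Karwa and Airoldi \cite{KA26} for exposure mappings. Those models take the exposures as known. Here the realized graph is unobserved, and spillover is linear in the base outcomes. The technique of reading a Gaussian prior from the dual of a semidefinite program appears in Juditsky and Nemirovski \cite{JN18}, for a fixed observation scheme.

We define our strategy in Section~\ref{sec:strategy}, bound its error in Section~\ref{sec:upper}, and prove the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:spectral} solves the program for symmetric networks.

\section{Our Design and Estimator}\label{sec:strategy}
Consider the following program in a matrix $W\succeq0$, a diagonal matrix $\Delta$ and a vector $\beta\in\R^n$:
\begin{equation}\label{eq:sdp}
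\begin{aligned}
 \text{minimize}\quad&\tr\Delta+\ip WD\\
 \text{subject to}\quad&T^\top WT\preceq\Delta,\qquad \beta\beta^\top\preceq\Delta,\\
 &(1-\beta_j)^2\le(T^\top WT)_{jj}\quad\text{for all }j\in[n].
\end{aligned}
\end{equation}
Let $S$ be its value, and let $S^0$ be its value under the extra constraint $\beta=0$. Schur complements turn both into semidefinite programs. Both are feasible, because $T$ has no zero column. Both attain their minimum, because restricting $W$ to the range of $TT^\top+D$ makes the sublevel sets compact. Every feasible point has $\Delta_{jj}\ge\max\{\beta_j^2,(1-\beta_j)^2\}\ge1/4$.

\begin{definition}[Gaussian weight strategy]\label{def:strategy}
Given a feasible point, put $\sigma_j=\sqrt{(T^\top WT)_{jj}}$ and $\kappa_j=1/\max\{1,\sigma_j\}$.
\begin{enumerate}
\item Draw $g\sim\mathcal N(0,W)$. Independently, draw independent signs $\varepsilon_j$ with $\E\varepsilon_j=\kappa_j$.
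\item Assign $z_j=\varepsilon_j\sign\big((T^\top g)_j\big)$, where $\sign(0)$ is a fair coin.
\item Report $\displaystyle\taug=\frac{\sqrt{2\pi}}n\ip gY$.
\end{enumerate}
\end{definition}

Each unit is treated with probability $1/2$.

\begin{theorem}\label{thm:main}
For every network, the Gaussian weight strategy of an optimal solution of \eqref{eq:sdp} has risk at most $\frac\pi2S$ throughout the moment model. That is,
\[
 \E(\taug-\tau)^2\le\frac{2\pi S}{n^2}.
\]
Moreover,
\[
 \frac\pi2S\le\frac{\pi^2}4\,\Rlin\qquad\text{and}\qquad\frac\pi2S\le\frac\pi2\,\Rall .
\]
Under the constraint $\beta=0$ the strategy is unbiased, and the same statements hold for $S^0$, $\Rlin^0$ and $\Rall^0$.
\end{theorem}

\begin{remark}[on computation]
The error bound holds at every feasible point, with its objective value in place of $S$. A feasible point within a factor $1+\eta$ of optimal can be computed from rational $T,D$ in time polynomial in the input length and $\log(1/\eta)$. We suppress this factor, and we treat Gaussian sampling as exact.
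\end{remark}

\begin{remark}[on two feasible points]
If $T$ is invertible, then $W=T^{-\top}T^{-1}$ and $\Delta=I$ show that $S^0$ is at most \eqref{eq:iid}. So our bound never exceeds $\pi/2$ times the earlier i.i.d.\ bound, and an experimenter can compute both and use the better strategy. For any network, $W=I$ and $\Delta=\diag(T^\top T\one)$ are feasible, since $\Delta-T^\top T$ is a graph Laplacian. This gives $S^0\le\|T\one\|^2+\tr D$, which involves no inverse.
\end{remark}

\section{Error Analysis}\label{sec:upper}
Fix a feasible point. The condition $\beta\beta^\top\preceq\Delta$ says that $\sum_j\beta_j^2/\Delta_{jj}\le1$, and the last constraint gives $|\beta_j|\ge(1-\sigma_j)_+$. We may therefore replace $\beta_j$ by $(1-\sigma_j)_+$. This changes neither the objective nor the strategy, and it preserves $\beta=0$.

Put $X=T^\top WT$ and $x=T^\top g\sim\mathcal N(0,X)$. In the notation of \eqref{eq:error}, we have $w_0=0$ and
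\[
 w=\sqrt{\pi/2}\;g,\qquad u=\sqrt{\pi/2}\;x,\qquad e=\sqrt{\pi/2}\;\varepsilon\odot|x|-\one .
\]
The program does not constrain the fluctuation of $e$ directly. The next lemma shows that this fluctuation and the bias together fit into $\frac\pi2\Delta$.

\begin{lemma}\label{lem:moments}
We have $\E u=0$, $\E e=-\beta$, $\E ue^\top=0$, and
\[
 \E uu^\top\preceq\frac\pi2\Delta,\qquad \E ee^\top\preceq\frac\pi2\Delta .
\]
\end{lemma}

\begin{proof}
The vector $u$ is odd in $g$ and $e$ is even, so $\E u=0$ and $\E ue^\top=0$. Next, $\E e_j=\kappa_j\sigma_j-1=-\beta_j$, and $\E uu^\top=\frac\pi2X\preceq\frac\pi2\Delta$.

Let $\rho$ be the correlation matrix of $x$. If $\sigma_j=0$, we take its $j$th row and column from the identity. Let $c_k$ be the coefficients of $t\mapsto|t|$ in the orthonormal Hermite basis. Then $c_1=0$ and $\sum_{k\ge2}c_k^2=1-2/\pi$, and
\[
 \Cov(|x_i|,|x_j|)=\sigma_i\sigma_j\sum_{k\ge2}c_k^2\rho_{ij}^k
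 =X_{ij}\sum_{k\ge2}c_k^2\rho_{ij}^{k-1}.
\]
By the Schur product theorem, $X\odot\rho^{\odot(k-1)}\preceq\Delta\odot\rho^{\odot(k-1)}=\Delta$. Hence $\Cov(|x|)\preceq(1-2/\pi)\Delta$. With $K=\diag(\kappa_j)$,
\begin{align*}
 \Cov(e)&=\frac\pi2\Big(K\Cov(|x|)K+\diag\big((1-\kappa_j^2)\sigma_j^2\big)\Big)
 \tag{independence of the $\varepsilon_j$}\\
 &\preceq\frac\pi2\Big((1-2/\pi)K^2\Delta+(I-K^2)\Delta\Big)
 \tag{as $\sigma_j^2\le\Delta_{jj}$}\\
 &=\frac\pi2\Delta-K^2\Delta .
\end{align*}
Finally, $\kappa_j=1$ whenever $\beta_j\ne0$. So $\beta\beta^\top=K\beta\beta^\top K\preceq K^2\Delta$. Adding the two bounds gives the claim for $\E ee^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
By \eqref{eq:error} and Lemma~\ref{lem:moments}, $\E[\taug\mid a,b]-\tau=-\frac2n\ip\beta\delta$. This vanishes if $\beta=0$. The term $\ip w\xi$ is centered given $(\omega,a,b)$, and $\E ue^\top=0$. The three terms of \eqref{eq:error} are therefore orthogonal, and the risk is at most
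\[
 \frac\pi2\sum_j\Delta_{jj}\,\E(\mu_j^2+\delta_j^2)+\frac\pi2\ip WD .
\]
Since $\E(\mu_j^2+\delta_j^2)=\E(a_j^2+b_j^2)/2\le1$, this is at most $\frac\pi2(\tr\Delta+\ip WD)$.
\end{proof}

\section{Optimality in the Worst Case}\label{sec:lower}
It remains to prove $\Rall\ge S$ and $\Rlin\ge\frac2\pi S$, and their unbiased versions. We first extract a prior from the program. Let $\mathcal K$ be the convex set of pairs $(W,\beta)$ with $W\succeq0$ and $(1-\beta_j)^2\le(T^\top WT)_{jj}$ for all $j$. For $\Gamma=(\Gamma_1,\Gamma_2)$, put
\[
 \Phi_\Gamma(W,\beta)=\ip{T^\top WT}{\Gamma_1}+\beta^\top\Gamma_2\beta+\ip WD .
\]

\begin{lemma}\label{lem:dual}
For every $S'<S$ there are $\Gamma_1,\Gamma_2\succ0$ such that $\Gamma_1+\Gamma_2$ has unit diagonal and $\Phi_\Gamma\ge S'$ on $\mathcal K$. The same holds for $S^0$ and the part of $\mathcal K$ where $\beta=0$.
\end{lemma}

\begin{proof}
Let $\Gamma$ range over the compact convex set of positive semidefinite pairs whose sum has unit diagonal. For fixed $(W,\beta)$, semidefinite duality gives
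\[
 \max_\Gamma\Phi_\Gamma(W,\beta)=\ip WD+
 \min\{\tr\Delta:\Delta\text{ diagonal},\ \Delta\succeq T^\top WT,\ \Delta\succeq\beta\beta^\top\},
\]
as both sides are strictly feasible. The function $\Phi$ is continuous, affine in $\Gamma$ and convex in $(W,\beta)$. As one domain is compact, Sion's minimax theorem \cite{Sio58} gives $S=\sup_\Gamma\inf_{\mathcal K}\Phi_\Gamma$. Replacing each $\Gamma_i$ by $(1-\eta)\Gamma_i+\eta I/2$ makes it positive definite and loses at most a factor $1-\eta$. The argument for $\beta=0$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bounds]
Take $\Gamma$ from Lemma~\ref{lem:dual}. Let $\mu\sim\mathcal N(0,\Gamma_1)$, $\delta\sim\mathcal N(0,\Gamma_2)$ and $\xi\sim\mathcal N(0,D)$ be independent. This Gaussian instance belongs to the moment model.

\emph{Linear strategies on the Gaussian instance.} Put $W=\E ww^\top$ and $\beta=-\E e$. Then $(1-\beta_j)^2=(\E z_ju_j)^2\le\E u_j^2$, so $(W,\beta)\in\mathcal K$. By \eqref{eq:error} and Jensen's inequality, the risk is
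\begin{equation}\label{eq:gauss}
 \E\big[u^\top\Gamma_1u+e^\top\Gamma_2e+w^\top Dw+w_0^2\big]\ge\Phi_\Gamma(W,\beta)\ge S'.
\end{equation}
In the unbiased version, the last step requires $\beta=0$. We check this in both cases below.

\emph{All strategies in the moment model.} Consider a strategy with finite risk on the Gaussian instance, and put $\hat\theta=\frac n2\hat\tau$. Let $\ip{w(z)}Y$ be the orthogonal projection of $\hat\theta$ in $L^2$ onto the finite-dimensional space of variables $\ip{v(z)}Y$. Given $\omega$, the pair $(\delta,Y)$ is centered Gaussian with a law that depends only on $z$. Hence the coordinates of $\E[\delta\mid\omega,Y]$ lie in that space. The residual $\hat\theta-\ip wY$ is a function of $(\omega,Y)$, so it is orthogonal to each $\delta_j$. By Pythagoras, the risk of $\hat\theta$ is at least that of the linear strategy with weights $w$. If $\hat\tau$ is unbiased, then
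\[
 \Gamma_2\one=\E[\hat\theta\,\delta]=\E[\ip wY\delta]=\Gamma_2(\one-\beta),
\]
so $\beta=0$. Now \eqref{eq:gauss} gives $\Rall\ge S$ and $\Rall^0\ge S^0$.

\emph{Linear strategies in the bounded model.} The Gaussian vector $(\mu+\delta,\mu-\delta)\in\R^{2n}$ has a covariance matrix $\Omega$ with unit diagonal. Use its signs as the potential outcomes $(a,b)$. They are centered, with covariance $\frac2\pi\arcsin[\Omega]$, where the arcsine is entrywise. The power series of the arcsine has nonnegative coefficients, so $\arcsin[\Omega]\succeq\Omega$; this is Nesterov's argument.

Given the seed, the first two terms of \eqref{eq:error} are a linear form in $(a,b)$. Their second moment is therefore at least $2/\pi$ times its Gaussian value. The noise has covariance exactly $D$, because the outcomes are signs. So the average risk is at least $2/\pi$ times the left side of \eqref{eq:gauss}. For an unbiased strategy, the mean error $\ip{\E u}\mu-\ip\beta\delta+\E w_0$ vanishes for all $a,b\in[-1,1]^n$, so $\beta=0$. Hence $\Rlin\ge\frac2\pi S$ and $\Rlin^0\ge\frac2\pi S^0$.
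\end{proof}

\section{Symmetric Networks: A Spectral Formula}\label{sec:spectral}
When all units look alike, the improvement over \eqref{eq:iid} can be read from the spectrum.

\begin{proposition}
Suppose that a transitive group of permutations preserves $T$, and that $D=dI$. Let $s_1\ge\dots\ge s_m>0$ be the nonzero singular values of $T$. Then
\[
 S^0=\min_{1\le k\le m}\ \frac nk\Big(n+d\sum_{l\le k}s_l^{-2}\Big).
\]
\end{proposition}

The earlier bound \eqref{eq:iid} is the single term $k=n$.

\begin{proof}
Write $T=\sum_ls_lp_lq_l^\top$ and call the right side $B$. The matrix $W=\frac nk\sum_{l\le k}s_l^{-2}p_lp_l^\top$ has $T^\top WT\preceq\frac nkI$ and $\tr(T^\top WT)=n$. Averaging $W$ over the group makes the diagonal of $T^\top WT$ equal to $\one$. So $S^0\le B$.

Conversely, averaging an optimal solution lets us assume $\Delta=\lambda I$. The numbers $x_l=s_l^2p_l^\top Wp_l$ lie in $[0,\lambda]$ and sum to at least $n$. Hence
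\[
 S^0\ge\int_0^\lambda\Big(n+d\sum_{l:\,x_l>t}s_l^{-2}\Big)\,\mathrm dt
 \ge\frac Bn\int_0^\lambda|\{l:x_l>t\}|\,\mathrm dt\ge B.\qedhere
\]
\end{proof}

\chapter{Limits of Efficient Computation}\label{ch:hard}

\section{Statements and a Hard Family of Matrices}
By Theorem~\ref{thm:main}, the efficiently computable number $\frac\pi2S$ lies in both $[\Rlin,\frac{\pi^2}4\Rlin]$ and $[\Rall,\frac\pi2\Rall]$. Neither factor can be reduced. In this chapter, a network is specified by the rational means and variances of its entries.

\begin{theorem}\label{thm:hard}
The following statements hold, and so do their versions for $\Rlin^0$ and $\Rall^0$.
\begin{enumerate}
\item[(a)] Let $\rho<\pi^2/4$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs a number in $[\Rlin,\rho\Rlin]$ for every network.
\item[(b)] Let $\rho<\pi/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs a number in $[\Rall,\rho\Rall]$ for every network.
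\item[(c)] Let $\rho<\pi/2$. Unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time algorithm samples, for every network, the design of a strategy with worst-case risk at most $\rho\Rall$ in the moment model. The same is true for linear strategies and $\rho\Rlin$ in the bounded model.
\end{enumerate}
\end{theorem}

In (c), the estimator may take unlimited time. If the estimator is fixed to be $\taunet$, the problem becomes much harder. Schwarz \cite[Section~3.7]{Sch21} asked whether the known hardness of discrepancy minimization for general matrices \cite{CNN11} (see also \cite{Zha22}) persists for the matrices $M$ that come from networks.

\begin{theorem}\label{thm:net}
For every $\epsilon>0$, it is NP-hard to distinguish the following cases for a network with invertible $T$.
\begin{enumerate}
\item[(1)] Some design with $\E z=0$ has $z^\top Mz=4/n$ on its support and gives $\taunet$ worst-case variance at most $n^{-1+\epsilon}$.
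\item[(2)] Every $z\in\{\pm1\}^n$ has $z^\top Mz\ge1$, and $\taunet$ has worst-case mean squared error at least $1$ under every design.
\end{enumerate}
\end{theorem}

Both proofs start from one lemma, which we prove in Appendix~\ref{app:matrices}.

\begin{lemma}\label{lem:Q}
Fix $\gamma>2/\pi$. From a 3SAT formula one can compute in polynomial time a matrix $Q\in\{0,\pm1\}^{N\times m}$ and an integer $1\le k\le m\le N$ with
\[
 Q^\top\one=0,\qquad Q^\top Q=\frac NkI,
\]
such that the following holds.
\begin{enumerate}
\item[(1)] If the formula is satisfiable, there is a set $F$ of $k$ columns in which every row has exactly one nonzero entry.
\item[(2)] Otherwise, $\|Q^\top x\|^2\le\gamma N^2/k$ for all $x\in[-1,1]^N$.
\end{enumerate}
\end{lemma}

The gap $\pi/2$ for maximizing a positive semidefinite form over the cube was proved NP-hard by Bri\"et, Regev and Saket \cite{BRS17}. We need the additional structure in (1): \emph{every} signed sum of the columns in $F$ is a sign vector. This allows both the experimenter and the adversary to randomize, and it lets us multiply two such gaps.

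Our lower bounds use one standard calculation. Suppose that $t\sim\mathcal N(0,1/p_0)$ is observed through independent noisy measurements $c_it+\mathcal N(0,\nu_i)$. Then every estimator of $t$ has mean squared error at least the inverse of the \emph{precision} $p_0+\sum_ic_i^2/\nu_i$.

\section{The Factor $\pi^2/4$}
We build a network from two formulas. A solution of the first helps the experimenter, and a solution of the second helps the adversary.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Choose rationals $\gamma>2/\pi$ and $\eta\in(0,1)$ with
\begin{equation}\label{eq:gap}
 \rho(\sqrt\gamma+\eta)^2<\frac1{\gamma+\eta}.
\end{equation}
Apply Lemma~\ref{lem:Q} to two formulas, obtaining $Q_i,N_i,m_i,k_i$ for $i=1,2$. Assume for now that neither matrix has a zero row. Put
\[
 p=N_1m_2+m_1N_2,\qquad \alpha=\frac\eta{p^2},\qquad
 \Lambda=\frac{k_1N_2^2}{k_2\alpha^2},\qquad r=\lceil8\Lambda/\eta\rceil .
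\]
Since $\Lambda\ge\alpha^{-2}$, we have $p^2\le\eta\sqrt\Lambda$.

\emph{The network.} There are $r$ blocks of $p$ units, arranged in a cycle. In each block, arrange the base outcomes as two matrices $x\in\R^{N_1\times m_2}$ and $v\in\R^{m_1\times N_2}$. We call the corresponding units \emph{weak} and \emph{strong}. The \emph{signal} of the block is
\[
 O=\alpha\,Q_1^\top x+vQ_2\in\R^{m_1\times m_2}.
\]
In each block, designate $m_1m_2$ units, one for each entry of the preceding block's signal. Such a unit has observed outcome $\ip\one y$ plus its entry. All other units have observed outcome $\ip\one y$. The coefficients in $O$ lie in $[-1,1]$, so this defines a nonnegative matrix $T$ with unit diagonal. We let $C=T-I$ be deterministic, so that $D=0$. Since $m_1m_2<p$, the data $Y$ are linearly equivalent to $\ip\one y$ together with the $r$ signals.

\emph{Case A: only the first formula is satisfiable.} We describe an unbiased linear strategy that treats the blocks independently. Let $G\in\R^{m_1\times m_2}$ have independent fair signs in the rows $F_1$ and zeros elsewhere. Assign the weak units by the sign matrix $Q_1G$. Assign the strong units by further independent fair signs. Then
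\begin{equation}\label{eq:weak}
 \alpha^{-1}\ip GO=\ip{Q_1G}x+\alpha^{-1}\ip G{vQ_2}.
\end{equation}
The mean of the first term is the sum of $\delta_j$ over the weak units. As $G$ is independent of $v$, the second term is centered. Applying Lemma~\ref{lem:Q}(2) to the $k_1$ relevant rows of $v$ bounds its variance by $\alpha^{-2}k_1\gamma N_2^2/k_2=\gamma\Lambda$.

For each strong unit $j=(i,l)$, pick $c$ with $(Q_2)_{lc}\ne0$ and add $z_j(Q_2)_{lc}O_{ic}$ to \eqref{eq:weak}. This term has mean $\delta_j$, because $z_j$ is independent of all other base outcomes. Its absolute value is at most $p$. The resulting sum is unbiased for the sum of $\delta_j$ over the block. Apart from the second term of \eqref{eq:weak}, it is bounded by $p^2$. Its standard deviation is thus at most $\sqrt{\gamma\Lambda}+p^2$. Summing over the blocks gives
\begin{equation}\label{eq:caseA}
 \Rlin\le\Rlin^0\le r\Lambda(\sqrt\gamma+\eta)^2 .
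\end{equation}

\emph{Case B: only the second formula is satisfiable.} We describe a prior on $a,b\in[-1,1]^n$. Let $t_0,t$ be independent and uniform on $\{\pm1/2\}$. Give $\mu_j=t_0$ and $\delta_j=t$ to the $n_0=rN_1k_2$ weak units in the columns $F_2$ of all blocks. The other weak units have zero outcomes. Independently in each block, let $G\in\R^{m_1\times m_2}$ have independent fair signs in the columns $F_2$ and zeros elsewhere. The strong units get $\delta=0$ and $\mu=GQ_2^\top$, which is a sign matrix.

Fix any assignment. Let $\bar z$ be its average over those $n_0$ weak units, and let $z_c$ be the assignment of column $c$ of the weak units in a block. Using $Q_i^\top\one=0$ and $Q_2^\top Q_2=\frac{N_2}{k_2}I$, we get
\[
 \ip\one y=n_0(t_0+t\bar z),\qquad
 O_{\cdot c}=\alpha t\,Q_1^\top z_c+\frac{N_2}{k_2}G_{\cdot c}\quad(c\in F_2).
\]
The other columns of $O$ vanish. The target is $\ip\one\delta=n_0t$.

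The average risk of a linear strategy depends only on the first two moments of the prior. We may therefore replace $t_0$, $t$ and the nonzero entries of $G$ by independent centered Gaussians with the same variances. By Lemma~\ref{lem:Q}(2) for $Q_1$, the precision for $t$ is at most
\[
 4+4\bar z^2+rk_2\cdot\frac{\alpha^2k_2^2}{N_2^2}\cdot\frac{\gamma N_1^2}{k_1}
 \le8+\frac{\gamma n_0^2}{r\Lambda}.
\]
This holds for every assignment. Since $n_0\ge r\ge8\Lambda/\eta$,
\begin{equation}\label{eq:caseB}
 \Rlin^0\ge\Rlin\ge\frac{r\Lambda}{\gamma+8r\Lambda/n_0^2}\ge\frac{r\Lambda}{\gamma+\eta}.
\end{equation}

\emph{Deciding 3SAT.} The network has polynomial size. By \eqref{eq:gap}, \eqref{eq:caseA} and \eqref{eq:caseB}, a $\rho$-approximation distinguishes Case~A from Case~B. It thus selects one of two given formulas so that the selected one is satisfiable whenever either is. If some $Q_i$ has a zero row, formula $i$ is unsatisfiable, and we select the other one directly. We finish with Selman's argument \cite{Sel79}. Given a formula, substitute both values for one variable, keep the selected formula, and repeat. If the original formula is satisfiable, this ends in a satisfying assignment. Hence $\mathrm P=\mathrm{NP}$.
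\end{proof}

\section{The Factor $\pi/2$ and the Estimator $\taunet$}
The remaining claims use a second family of networks. Let $P\ne0$ be an orthogonal projection on $\R^N$ with $P\one=0$. For an integer $r\ge1$ and a number $d\ge1$, put $n=2rN$ and
\[
 H=I_r\otimes\begin{pmatrix}0&P\\P&0\end{pmatrix},\qquad
 T=\Big(1-\frac1n\Big)(J+H)+\frac1nI,\qquad D=dI .
\]
The entries of an orthogonal projection are at least $-1/2$. So $T$ has unit diagonal and positive entries. This pair $(T,D)$ comes from a network: for $i\ne j$, let $C_{ij}$ be the multiple of a Bernoulli variable with mean $T_{ij}$ and variance $d/(n-1)$.

The space $\R^n$ splits orthogonally into the span of $\one$, the range of $H$, and a remainder. The symmetric matrix $T$ preserves these parts. Its eigenvalues are $n-1+1/n$ on the first, $1$ and $-1+2/n$ on the second, and $1/n$ on the third. In particular, $T$ is invertible. The matrix $H^2=I_{2r}\otimes P$ projects onto the second part.

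\begin{lemma}\label{lem:family}
These networks have the following properties.
\begin{enumerate}
\item[(i)] If $Px=x$ for a sign vector $x$, then some design with $\E z=0$ gives $\taunet$ risk at most $n(2N+d)$ throughout the moment model. On its support, $z^\top Mz=4d/n$.
\item[(ii)] Every strategy has worst-case risk at least $n^2/(5+\E\|Hz\|^2/d)$ in the moment model. So does every linear strategy in the bounded model.
\item[(iii)] Every sign vector $z$ has $z^\top Mz\ge4(1-\|Hz\|^2/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assign each of the $r$ blocks by $\pm(x,x)$, with independent fair signs. Then $\ip\one z=0$ and $Tz=z$. In \eqref{eq:error} we have $w=u=z$ and $e=0$. Since $\E zz^\top\preceq2NI$, the risk is at most $2Nn+dn$. The value of $z^\top Mz$ follows from the formula in \eqref{eq:source}.

(ii) Let $\mu=t_0\one$ and $\delta=t\one$, where $t_0,t\sim\mathcal N(0,1/2)$ and $\xi\sim\mathcal N(0,dI)$ are independent. Write $z=\bar z\one+z_\perp$ with $z_\perp\perp\one$. Then
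\[
 Y=(t_0+t\bar z)\,T\one+t\,Tz_\perp+\xi .
\]
The component along $\one$ contributes at most $2\bar z^2\le2$ to the precision for $t$. The orthogonal component contributes $\|Tz_\perp\|^2/d\le(\|Hz\|^2+1/n)/d$. Including the prior, the precision is at most $5+\|Hz\|^2/d$. The target is $nt$, so Jensen's inequality gives the first claim. For the second, let $a$ and $b$ be independent and uniform on $\{\pm\one\}$. Then $(\mu,\delta,\xi)$ has the same first two moments as above, so a linear strategy has the same average risk.

(iii) Let $z_0$ be the component of $z$ in the third part, so that $n=n\bar z^2+\|Hz\|^2+\|z_0\|^2$. Then
\[
 \frac{n^2}4z^\top Mz=n^2\bar z^2+d\|T^{-1}z\|^2
 \ge n^2\bar z^2+n^2\|z_0\|^2\ge n\big(n-\|Hz\|^2\big).\qedhere
\]
\end{proof}

Given a formula, take $Q$ from Lemma~\ref{lem:Q} and put $P=\frac kNQQ^\top$. If the formula is satisfiable, the sum of the columns in $F$ is a sign vector fixed by $P$. Otherwise, $\|Px\|^2\le\gamma N$ for all sign vectors $x$, and so $\|Hz\|^2\le\gamma n$ for every assignment.

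\begin{proof}[Proof of Theorem~\ref{thm:hard}(b) and (c)]
Fix a rational $\gamma\in(2/\pi,1/\rho)$. Take $d=LN$ and $r=L^2$, where the constant integer $L$ is so large that
\[
 \eta:=\frac1{\rho(1+2/L)}-\frac3L-\gamma>0 .
\]
If the formula is satisfiable, Lemma~\ref{lem:family}(i) bounds all four benchmarks by $nd(1+2/L)$. Writing $q=\E\|Hz\|^2/n$, the lower bound in Lemma~\ref{lem:family}(ii) is at least $nd/(q+3/L)$. If the formula is unsatisfiable, then $q\le\gamma$ for every design. So all four benchmarks exceed $\rho\,nd(1+2/L)$. This proves (b).

For (c), suppose that the formula is satisfiable. A strategy within a factor $\rho$ of optimal must then have $q\ge\gamma+\eta$. As $\|Hz\|^2\le n$, a sample from its design has $\|Hz\|^2>\gamma n$ with probability at least $\eta$. This event is easy to test, and it never occurs for an unsatisfiable formula. So 3SAT would be in RP.
\end{proof}

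\begin{proof}[Proof of Theorem~\ref{thm:net}]
Take $\gamma=3/4$, $d=1$ and $r=(12N)^{\lceil1/\epsilon\rceil}$. For a satisfiable formula, Lemma~\ref{lem:family}(i) gives (1), since $4(2N+1)\le n^\epsilon$. For an unsatisfiable one, Lemma~\ref{lem:family}(iii) gives $z^\top Mz\ge1$ for all $z$. Since $\E[z^\top Mz]$ is the mean squared error of $\taunet$ at $a=b=\one$, (2) follows.
\end{proof}

Two explicit members of this family show that both the estimator and the design have to be optimized.

\paragraph{No design is good for $\taunet$.}
Take $N=3$, $P=I-J/3$ and $d=1$. Every sign vector has $\|Px\|^2\le8/3$. By Lemma~\ref{lem:family}(iii), $\taunet$ has worst-case mean squared error at least $4/9$ under every design. On the other hand, $W=\frac32(H^2+H)$ has unit diagonal and satisfies $T^\top WT=W$ and $0\preceq W\preceq3I$. So $S^0\le4n$, and our unbiased strategy has variance at most $8\pi/n$.

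\paragraph{No linear estimator is good for the i.i.d.\ design.}
Take $P=xx^\top/N$ for a balanced sign vector $x$, and $d=r=N$. The i.i.d.\ design has $\E\|Hz\|^2=2r$. By Lemma~\ref{lem:family}(ii), every linear estimator then has worst-case mean squared error at least $4/7$. By Lemma~\ref{lem:family}(i) and Theorem~\ref{thm:main}, $S^0\le3nN$. As $n=2N^2$, our unbiased strategy has variance $O(n^{-1/2})$.

\section{Outlook}

\paragraph{Nonlinear estimators in the bounded model.}
Our comparison with all estimators uses Gaussian outcomes and noise, which the bounded model excludes. In the bounded model, no linear strategy can have a constant-factor guarantee against all estimators on every network. We prove this in Appendix~\ref{app:nonlinear}.

\begin{proposition}\label{prop:nonlinear}
For infinitely many $n$, there is a network on which an unbiased nonlinear strategy has worst-case risk $O(\Rlin/\log n)$ in the bounded model.
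\end{proposition}

We do not determine the unrestricted minimax risk in that model.

\paragraph{Strategies without a certificate.}
Theorem~\ref{thm:hard}(a) concerns computable risk bounds. For an algorithm that only runs a linear strategy and reports no bound, we locate the best factor in the bounded model only within $[\pi/2,\pi^2/4]$. Our hard networks are also dense, with $T$ singular or badly conditioned. Better factors may be possible for special networks.

\paragraph{Influence along longer paths.}
Schwarz also suggested the model $Y=Gy$ with $G=(I-\lambda C)^{-1}$. Our upper bound holds for any $D\succeq0$ and any $T$ without a zero column, so it applies there too. Suppose that $\lambda\ge0$ and that the row sums of $\lambda C$ are almost surely at most $c<1$. Resample one entry $C_{ij}$, obtaining $\tilde C$ and $\tilde G$. This changes $\ip w{Gy}$ by $\lambda(C_{ij}-\tilde C_{ij})(G^\top w)_i(\tilde Gy)_j$ up to sign, and $|(\tilde Gy)_j|\le1/(1-c)$ for $y\in[-1,1]^n$. By the Efron--Stein inequality, the moment model holds with
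\[
 T=\E G,\qquad D=\frac{\lambda^2}{2(1-c)^2}\,\E\big[G\diag(\nu)G^\top\big],\qquad
 \nu_i=\sum_j\big((C_{ij}-A_{ij})^2+\Var C_{ij}\big).
\]
Given these two matrices, we obtain an unbiased estimator with variance at most $2\pi S^0/n^2$. We do not claim optimality for this particular law of the noise.

\chapter{Conclusion}
Choosing the weights before the assignment turns the design of a trial on a random network into a semidefinite program. The resulting bound holds on every network. It is within $\pi^2/4$ of the linear minimax risk for bounded outcomes, and within $\pi/2$ of the unrestricted minimax risk under moment assumptions. Unless $\mathrm P=\mathrm{NP}$, no efficiently computable bound has a smaller factor in either model. With the inverse-matrix estimator held fixed, not even a factor $n^{1-\epsilon}$ is possible.

\appendix

\chapter{Appendix for the Hardness Results}\label{app:matrices}

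We use the hardness of Label Cover. It follows from the PCP theorem \cite{ALM98} and parallel repetition \cite{Raz98}; see \cite{Fei98} for regularity.

\begin{theorem}[Label Cover]\label{thm:lc}
For every $\zeta>0$ there are constants $L,L'$ and a polynomial-time reduction with the following property. It maps a 3SAT formula to a simple biregular bipartite graph on $U\cup V$, with a map $\phi_{uv}:[L]\to[L']$ on each edge. Say that a labeling $\ell$ of $V$ by $[L]$ and of $U$ by $[L']$ satisfies the edge $uv$ if $\phi_{uv}(\ell(v))=\ell(u)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\zeta$ of the edges.
\end{theorem}

The supports of our rows follow Feige's construction for maximum coverage \cite{Fei98}. We analyze parity in place of coverage, and then apply the characteristic-function formula that Haagerup used for Khintchine's inequality \cite{Haa81}.

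\begin{proof}[Proof of Lemma~\ref{lem:Q}]
Let $h\ge3$ be a large constant, and apply Theorem~\ref{thm:lc} with $\zeta=h^{-7}$. The columns of $Q$ are the pairs in $V\times[L]$, and $k=|V|$. There is one row for each choice of
\[
 u\in U,\qquad\text{neighbors }v_1,\dots,v_h\text{ of }u,\qquad
 c:[L']\to[h],\qquad s\in\{\pm1\}^{h\times L},
\]
where neighbors may repeat. This row has the entry $s_{il}$ in column $(v_i,l)$ whenever $c(\phi_{uv_i}(l))=i$, and zeros elsewhere. For a given column $(v,l)$, only the index $i=c(\phi_{uv}(l))$ can apply, so the row is well defined. The number of rows is polynomial.

Let $q$ be a uniformly random row. Given its support, its nonzero entries are independent fair signs. By biregularity each $v_i$ is uniform on $V$, so each column lies in the support with probability $h\cdot\frac1k\cdot\frac1h=\frac1k$. Hence $Q^\top\one=0$ and $Q^\top Q=\frac NkI$, which also gives $m\le N$.

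\emph{Satisfiable formulas.} Let $\ell$ satisfy every edge, and put $F=\{(v,\ell(v)):v\in V\}$. A row meets $F$ in exactly one column, the one belonging to $v_i$ with $i=c(\ell(u))$.

\emph{Unsatisfiable formulas: a parity bound.} Let $B$ be a set of columns. Put $\lambda=|B|/k$ and $B_v=\{l:(v,l)\in B\}$. We claim that
\begin{equation}\label{eq:parity}
 \E(-1)^{|B\cap\supp q|}\ge\psi_h(\lambda):=\Big(1-\frac2h\Big)^{h\lambda}-\frac{2\lambda}h-\frac1h .
\end{equation}
Let $O_i\subseteq[L']$ consist of the labels with an odd number of $\phi_{uv_i}$-preimages in $B_{v_i}$. Then
\[
 |B\cap\supp q|\equiv\sum_{i=1}^h|\{j\in O_i:c(j)=i\}|\pmod 2 .
\]
If the $O_i$ are pairwise disjoint, the average of $(-1)^{|B\cap\supp q|}$ over $c$ is $(1-2/h)^{\sum_i|O_i|}$. In any case, it is at least this number minus $2$. Since $\E\sum_i|O_i|\le h\lambda$, Jensen's inequality gives $\E(1-2/h)^{\sum_i|O_i|}\ge(1-2/h)^{h\lambda}$.

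It remains to bound the probability of an intersection. By Markov's inequality, some $|B_{v_i}|$ exceeds $h^2$ with probability at most $\lambda/h$. Let $p$ be the probability that $O_1\cap O_2\ne\varnothing$ while $|B_{v_1}|,|B_{v_2}|\le h^2$. Label each $v$ by a uniform element of $B_v$. Label each $u$ by choosing a random neighbor $v'$ and projecting a fresh uniform element of $B_{v'}$. Use arbitrary labels where these sets are empty. In expectation, this satisfies at least a fraction $p/h^4$ of the edges. So $p\le h^4\zeta=h^{-3}$. By a union bound, the $O_i$ fail to be disjoint with probability at most $\lambda/h+1/(2h)$. This proves \eqref{eq:parity}.

\emph{From parity to norms.} Let $\theta\in\R^m$ have $\|\theta\|^2=k$, so that $\E\ip q\theta^2=1$. Fix $t>0$. Put each column $j$ into a random set $B$ independently, with probability $(1-\cos t\theta_j)/2\le t^2\theta_j^2/4$. Then $\E|B|/k\le t^2/4$. Since $\psi_h$ is convex and decreasing,
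\[
 \E\cos(t\ip q\theta)=\E\prod_{j\in\supp q}\cos t\theta_j
 =\E(-1)^{|B\cap\supp q|}\ge\psi_h(t^2/4).
\]
Using $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}\,\mathrm dt$, we obtain
\[
 \E|\ip q\theta|\le\frac2\pi\int_0^\infty
 \min\Big\{1-\psi_h(t^2/4),\ \frac{t^2}2,\ 2\Big\}\frac{\mathrm dt}{t^2}.
\]
The right side depends only on $h$. As $h\to\infty$, we have $\psi_h(t^2/4)\to e^{-t^2/2}$. By dominated convergence, the right side tends to $\frac2\pi\int_0^\infty(1-e^{-t^2/2})\,t^{-2}\,\mathrm dt=\sqrt{2/\pi}$. Fix $h$ so that it is at most $\sqrt\gamma$. For $x\in[-1,1]^N$ we conclude that
\[
 \sqrt k\,\|Q^\top x\|=\max_{\|\theta\|^2=k}\ip x{Q\theta}
 \le\max_{\|\theta\|^2=k}\|Q\theta\|_1\le N\sqrt\gamma .\qedhere
\]
\end{proof}

\chapter{Appendix for Nonlinear Estimators}\label{app:nonlinear}

The construction is suggested by the classical fact that every linear projection of $\ell_\infty$ onto a high-dimensional Euclidean subspace has large norm. The proof does not use this fact.

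\begin{proof}[Proof of Proposition~\ref{prop:nonlinear}]
Let $\mathcal V$ be a $1/2$-net of the unit sphere of $\R^k$ with $|\mathcal V|\le5^k$. A block has $L=k+1+|\mathcal V|$ units. There are $k$ \emph{weak} units with base outcomes $x\in\R^k$, one \emph{hub} with base outcome $x_0$, and one \emph{observer} for each $v\in\mathcal V$, with base outcome $y_v$. Put $s=\ip\one x+kLx_0$. The observed outcome is $s$ for each weak unit, $s/(kL)$ for the hub, and $y_v+(\ip vx+s)/L$ for observer $v$. This is a deterministic network, since $T$ is nonnegative with unit diagonal. The data of a block are equivalent to $s$ and the numbers
\[
 q_v=y_v+\ip vx/L .
\]
We take $r=L^2$ disjoint blocks, so that $n=L^3$ and $\log n=O(k)$.

\emph{Linear strategies.} Consider the following instance of the moment model. All weak units have $\mu_j=0$ and $\delta_j=t$, for a single $t\sim\mathcal N(0,1)$. In each block, draw an independent standard Gaussian $(g_0,g)\in\R^{1+k}$. The hub has $a=b=g_0$, and observer $v$ has $a=b=\ip vg$. Let $z_{\rm w}$ be the assignment of the block's weak units. The data of the block are a function of
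\[
 g+tz_{\rm w}/L\qquad\text{and}\qquad g_0+t\ip\one{z_{\rm w}}/(kL).
\]
So the precision for $t$ is at most $1+r(k+1)/L^2=k+2$. The target is $rkt$, which gives $\Rall\ge r^2k/3$. By Theorem~\ref{thm:main},
\[
 \Rlin\ge\frac2\pi S\ge\frac4{\pi^2}\Rall\ge\frac{4kr^2}{3\pi^2}.
\]

\emph{A nonlinear strategy.} For $q\in\R^{\mathcal V}$, let $\Psi(q)$ be the lexicographically smallest $\theta\in\R^k$ that minimizes $\max_v|q_v-\ip v\theta|$. It exists because the set of minimizers is nonempty and compact. Shifting $\theta$ shows that the observed $q$ satisfies $\Psi(q)=x/L+\Psi(y_{\mathcal V})$, where $y_{\mathcal V}=(y_v)_{v\in\mathcal V}$. In the bounded model, comparison with $\theta=0$ gives $|\ip v{\Psi(y_{\mathcal V})}|\le2$ for all $v$. By the net property, $\|\Psi(y_{\mathcal V})\|\le4$.

Use the i.i.d.\ design. Estimate the base outcomes of the weak units by $L\Psi(q)$, that of the hub by $s/(kL)$, and that of observer $v$ by $q_v$. Call these estimates $\hat y$, and report $\hat\tau=\frac2n\ip z{\hat y}$. The contribution of one block to $\frac n2(\hat\tau-\tau)$ is
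\[
 \sum_jz_j\mu_j+\sum_jz_j(\hat y_j-y_j).
\]
Each error $\hat y_j-y_j$ is independent of $z_j$, so this contribution is centered. The first sum is at most $L$ in absolute value. In the second sum, the hub and the observers contribute at most $L$ in absolute value. The weak units contribute $L\ip{z_{\rm w}}{\Psi(y_{\mathcal V})}$, whose second moment is at most $16L^2$. So each block has variance at most $36L^2$. The blocks are independent, and the risk is at most $36r^2=O(\Rlin/k)=O(\Rlin/\log n)$.
\end{proof}

\end{document}
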